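\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\nx}{\operatorname{next}}
\newcommand{\Blow}{B_{\mathrm{low}}}
\newcommand{\Bhigh}{B_{\mathrm{high}}}

\title{Minimum Utility Gap in Stable Matchings\\ with Choice Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sheng and Yokoi showed that, when every agent has a preference list and a capacity, one can efficiently find a stable matching minimizing the difference, or the ratio, between the largest and smallest utilities. Such an agent has at most one partner whom the next applicant could displace. We ask what happens when it may have up to $k$ such partners, as under reserves, type-specific quotas, or matroid constraints.

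We classify the problem for all families of path-independent choice functions that are closed under restriction and include the unit-capacity functions. Utilities are assumed consistent with the choices. For size-monotone choice functions, both objectives can be minimized in polynomial time if $k\leq 2$, and both are NP-hard otherwise. If, in addition, $k\geq 3$ is fixed, each agent on one side has at most one displaceable partner, and utilities are positive and subadditive, then the ratio can be approximated within $k-1$. No smaller constant is possible unless $\mathrm{P}=\mathrm{NP}$. For all remaining families, every constant factor is NP-hard. For greedy choice from a matroid under arbitrary orders, $k$ is the height of the lattice of cyclic flats. The polynomial case then consists of the elementary split matroids, up to loops and coloops.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

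Gale and Shapley \cite{GS62} proved that every two-sided market with strict preference lists has a stable matching. A market may have many, and it is natural to select one by a criterion of fairness. We call the two sides $S$ and $L$ (students and laboratories), and their members agents. The sum of the agents' ranks and the worst rank can both be minimized in polynomial time \cite{ILG87,Gus87}, whereas equalizing the total ranks of the two sides is NP-hard \cite{Kat93}.

Sheng--Yokoi \cite{SY26} recently proposed minimizing the {\em utility gap}, which is the difference or the ratio between the largest and smallest utilities in a given set $A$ of agents. They solved both versions in polynomial time for many-to-many markets with preference lists and capacities. Their algorithm rests on the fact that the rotations involving any one agent form a chain in the rotation poset. They mention choice functions as a direction for future work.

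The chain property has a simple cause. An agent with a list and a capacity has at most one partner at risk from the next applicant, namely its worst one. Admission rules often put several partners at risk. A school with a minority reserve, for instance, may drop either its worst majority student or its worst minority student, depending on who applies. Dong--Garg--Dean \cite{DGD26}, who study the predictability of admissions, call the largest number of partners at risk the {\em variability} of the rule. They find the values $1$, $2$, $3$, and $6$ among the rules of New York City high schools.

In this paper, we ask how many partners can be at risk before the utility gap becomes intractable, and how much is lost beyond that point.

\subsection*{Our Contribution}

We answer both questions for path-independent choice functions and for value functions consistent with them; see Section~\ref{sec:setting} for definitions. A family $\F$ of path-independent choice functions is {\em hereditary} if it contains the unit-capacity functions and is closed under renaming elements and restricting the ground set. Let $\var(\F)\in\{1,2,\dots,\infty\}$ be the supremum of the variabilities of its members.

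\begin{theorem}
\label{thm:main}
Fix hereditary families $\F_S$ and $\F_L$, from which the students and the laboratories, respectively, take their choice functions. Let $p$ be the smaller and $k$ the larger of $\var(\F_S)$ and $\var(\F_L)$.
\begin{description}
\item[\normalfont (i)] If all functions in both families are size-monotone and $k\leq 2$, then the difference and ratio versions are solvable in polynomial time.
\item[\normalfont (ii)] If all functions in both families are size-monotone, $p=1$, and $3\leq k<\infty$, then the ratio version with subadditive value functions has a polynomial-time $(k-1)$-approximation algorithm. Approximating it within any smaller constant is NP-hard.
\item[\normalfont (iii)] In all other cases, approximating the ratio version within any constant is NP-hard.
\end{description}
In cases {\normalfont (ii)} and {\normalfont (iii)}, it is NP-hard to decide whether the minimum difference is zero. All hardness statements hold for total utilities with positive integer weights.
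\end{theorem}

Case~(i) covers minority reserves and quotas for two types of applicants, on both sides at once. Case~(ii) covers many-to-one markets in which the laboratories use richer size-monotone rules. The lower bounds apply to every family: a single choice function of variability three, or a single violation of size monotonicity, is enough for NP-hardness. Section~\ref{sec:matroids} computes the variability of matroid constraints and translates the theorem into matroid terms.

\paragraph*{Algorithm Overview.}
We show that an antichain of rotations involving an agent has size at most that agent's variability. Consequently, the requirement that all utilities lie in an interval $[\Blow,\Bhigh]$ is a Boolean formula with at most $k$ literals in each utility clause. For $k=2$, this is 2-SAT. For larger $k$, we strengthen the linear relaxation of the formula, find a solution with no coordinate equal to $1/k$, and eliminate the rotations whose coordinates exceed $1/k$. This preserves all lower bounds on utilities. Each laboratory's utility is then at most a sum of $k$ terms bounded by $\Bhigh$, and the added inequalities allow two of these terms to be merged.

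\paragraph*{Comparison with Existing Frameworks.}
The markets of \cite{SY26} have variability at most one. For path-independent, size-monotone choice functions, stable matchings form a distributive lattice \cite{Alk02,Fle03}. Its rotation poset can be constructed efficiently, as shown by Faenza--Zhang \cite{FZ} under a quota-filling assumption and by Karzanov \cite{Kar25} in general. Linear objectives are therefore tractable regardless of variability. Theorem~\ref{thm:main} shows that such a representation does not suffice for the utility gap. Without size monotonicity, En--Faenza \cite{EF25} proved that even linear optimization is NP-hard in general. Our result for that case concerns the gap, and applies to each fixed choice function violating the axiom.

\subsubsection*{Further Related Work}

Cs\'aji--Sun \cite{CS26} optimize sums and worst cases of arbitrary institutional objectives over stable matchings. The use of 2-SAT for stability problems goes back at least to Feder \cite{Fed92}, and threshold rounding of fractional stable matchings appears in Teo--Sethuraman \cite{TS98}. We borrow the idea of an LP solution that avoids the rounding threshold from promise constraint satisfaction \cite{AGH17,BG19}. The source problem for our tight lower bound comes from the same area \cite{FKOS19,BZ22}. Our last reduction uses a violation of size monotonicity to copy a signal, following the role of fan-out in the work of Mayr--Subramanian \cite{MS92}.

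\section{Problem Setting}
\label{sec:setting}

A market is a bipartite graph with sides $S$, $L$ and edge set $E$, together with a choice function $C_a$ for each agent $a$. Let $E_a$ be the set of edges at $a$. For $X\subseteq E_a$, the set $C_a(X)\subseteq X$ consists of the edges that $a$ selects when $X$ is available. We write $X+e$ for $X\cup\{e\}$ and $X-e$ for $X\setminus\{e\}$.

Every choice function in this paper is {\em path-independent}, meaning that $C(X\cup Y)=C(C(X)\cup Y)$. As is well known, this is equivalent to the following two conditions together.
\begin{description}
\item[Substitutability:] If $X\subseteq Y$, then $C(Y)\cap X\subseteq C(X)$.
\item[Irrelevance of rejected elements:] If $C(Y)\subseteq X\subseteq Y$, then $C(X)=C(Y)$.
\end{description}
The function is {\em size-monotone} if $X\subseteq Y$ implies $|C(X)|\leq|C(Y)|$. A {\em unit-capacity} function selects the best available element in a fixed linear order.

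For $M\subseteq E$, let $M(a)=M\cap E_a$. The set $M$ is a {\em stable matching} if $C_a(M(a))=M(a)$ for every agent $a$ and no edge blocks $M$. Here $e\notin M$ {\em blocks} $M$ if $e\in C_a(M(a)+e)$ for both endpoints $a$ of $e$.

\begin{definition}[Variability, cf.\ {\cite[Definition~5]{DGD26}}]
Let $C(B)=B$. An element $e\in B$ is {\em displaceable} in $B$ if $e\notin C(B+f)$ for some element $f$. The {\em variability} $\var(C)$ is the largest number of displaceable elements in any such set $B$.
\end{definition}

For example, suppose that the elements are divided into $k$ linearly ordered types, and that a size-monotone function $C$ always takes a top segment of the available elements of each type. A newcomer displaces at most one element of $B$, which must be the worst of its type in $B$. Hence $\var(C)\leq k$. A list with a capacity is the case $k=1$, and a minority reserve \cite{HYY13} is an instance of $k=2$.

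We are also given a nonempty set $A\subseteq S\cup L$ and, for each $a\in A$, a rational-valued function $v_a$ on the sets $X$ with $C_a(X)=X$. We always assume that $v_a$ is {\em consistent} with $C_a$:
\begin{itemize}
\item[($\star$)] If $|X|=|Y|$ and $C_a(X\cup Y)=X$, then $v_a(X)\geq v_a(Y)$.
\end{itemize}
For lists with capacities, all value functions allowed in \cite{SY26} satisfy this condition. We call $v_a$ {\em subadditive} if $v_a(C_a(X\cup Y))\leq v_a(X)+v_a(Y)$ for all $X,Y$ in its domain. A {\em total utility} $v_a(X)=\sum_{e\in X}w_a(e)$ with nonnegative weights is subadditive, as is any nonnegative monotone submodular function. Choices and values are accessed through polynomial-time oracles.

Following \cite{SY26}, we seek a stable matching minimizing
\[
\Delta_{\rm diff}(M)=\max_{a\in A}v_a(M(a))-\min_{a\in A}v_a(M(a))
\qquad\text{or}\qquad
\Delta_{\rm rat}(M)=\frac{\max_{a\in A}v_a(M(a))}{\min_{a\in A}v_a(M(a))}.
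\]
In the ratio version, all utilities attained in stable matchings are assumed positive.

\section{Preliminaries}
\label{sec:preliminaries}

We use two known results. A subset of a poset is {\em closed} if it contains everything below each of its members. We write $\cl(K)$ for the smallest closed set containing $K$, and $\chi(M)$ for the characteristic vector of $M$.

\begin{theorem}[Rotation-poset representation; see \cite{Alk02,Fle03,FZ,Kar25}]
\label{thm:poset}
Suppose that all choice functions are size-monotone. In polynomial time, one can construct a poset $(\R,\unlhd)$ of at most $2|E|$ {\em rotations}, disjoint sets $\rho^+,\rho^-\subseteq E$ for each $\rho\in\R$, and a stable matching $M_\emptyset$, with the following properties.
\begin{description}
\item[\normalfont (P1)] The stable matchings are exactly the sets $M_X$, for closed $X\subseteq\R$, given by
\[
\chi(M_X)=\chi(M_\emptyset)+\sum_{\rho\in X}\bigl(\chi(\rho^+)-\chi(\rho^-)\bigr).
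\]
\item[\normalfont (P2)] For all closed sets $X,Y$, all $\ell\in L$, and all $s\in S$,
\[
M_{X\cup Y}(\ell)=C_\ell(M_X(\ell)\cup M_Y(\ell)),\qquad
M_{X\cap Y}(s)=C_s(M_X(s)\cup M_Y(s)).
\]
\item[\normalfont (P3)] Each agent has the same number of edges in all stable matchings.
\end{description}
\end{theorem}

Since formulations vary in the literature, Appendix~\ref{app:omitted} derives this one from Fleiner's fixed-point theory. The second result is the case of \cite[Theorem~14]{BZ22} in which the promised relation is $1$-in-$k$ and the tuples of weight $k-1$ are removed from the not-all-equal relation.

\begin{theorem}[Brandts--\v{Z}ivn\'y \cite{BZ22}]
\label{thm:promise}
Fix $k\geq 3$. Given a list of $k$-tuples of Boolean variables, it is NP-hard to distinguish between the following cases.
\begin{description}
\item[\normalfont\textsc{Yes}:] Some assignment makes exactly one entry of every tuple true.
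\item[\normalfont\textsc{No}:] Under every assignment, some tuple has no true entry or at least $k-1$ true entries.
\end{description}
\end{theorem}

\section{Proposed Algorithms}
\label{sec:algorithms}

Throughout this section, all choice functions are size-monotone. Bounds on variability will be needed only for the agents in $A$.

\subsection{Structural Observations}

Let $\R(a)$ be the set of rotations $\rho$ such that $\rho^+\cup\rho^-$ meets $E_a$. The following lemma takes the place of the chain property.

\begin{lemma}
\label{lem:width}
Every antichain contained in $\R(a)$ has at most $\var(C_a)$ elements.
\end{lemma}

\begin{proof}
Let $K\subseteq\R(a)$ be an antichain, and first let $a$ be a laboratory. The set $X=\cl(K)\setminus K$ is closed, and it remains closed when any subset of $K$ is added. Put $B=M_X(a)$, and for $\rho\in K$ put $N_\rho=\rho^+\cap E_a$ and $D_\rho=\rho^-\cap E_a$.

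The vectors in (P1) have entries $0$ and $1$. Hence each $N_\rho$ is disjoint from $B$, and the sets $D_\rho$ are pairwise disjoint subsets of $B$. By (P3), we have $|N_\rho|=|D_\rho|\geq 1$. Applying (P2) to $X$ and $X+\rho$ gives
\[
C_a(B\cup N_\rho)=(B\setminus D_\rho)\cup N_\rho .
\]
Take any $f\in N_\rho$. By substitutability, $C_a(B+f)$ contains $(B\setminus D_\rho)+f$. By size monotonicity, it has at most $|B|$ elements. It therefore omits an element of $D_\rho$. Thus each of the disjoint sets $D_\rho$ contains an element displaceable in $B$, and $|K|\leq\var(C_a)$.

For a student, take $X=\cl(K)$, compare $X$ with $X-\rho$, and exchange $\rho^+$ with $\rho^-$. The same argument applies.
\end{proof}

For $a\in A$ and $K\subseteq\R(a)$, define $\hat v_a(K)=v_a(M_{\cl(K)}(a))$.

\begin{lemma}
\label{lem:monotone}
With respect to inclusion, $\hat v_a$ is non-decreasing if $a\in L$ and non-increasing if $a\in S$. If $a\in L$ and $v_a$ is subadditive, then $\hat v_a(K\cup K')\leq\hat v_a(K)+\hat v_a(K')$.
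\end{lemma}

\begin{proof}
Let $X\subseteq Y$ be closed. By (P2), the choice of $a$ from $M_X(a)\cup M_Y(a)$ is $M_Y(a)$ if $a\in L$ and $M_X(a)$ if $a\in S$. The two sets have equal size by (P3), so ($\star$) gives the first claim. The second follows from (P2) and $\cl(K\cup K')=\cl(K)\cup\cl(K')$.
\end{proof}

A {\em state} of $a$ is a closed subset $T$ of the induced poset $\R(a)$. Let $\tp(T)$ be the set of maximal elements of $T$, and let $\nx(T)$ be the set of minimal elements of $\R(a)\setminus T$. Both are antichains. If $\var(C_a)\leq k$, then both have size at most $k$ by Lemma~\ref{lem:width}. Since $\tp(T)$ determines $T$, there are then at most $(2|E|+1)^k$ states, and they can be listed in polynomial time for fixed $k$.

A closed set $X\subseteq\R$ puts $a$ in the state $T=X\cap\R(a)$. By (P1), this state determines $M_X(a)$, and hence
\begin{equation}
\label{eq:state}
v_a(M_X(a))=\hat v_a(T)=\hat v_a(\tp(T)).
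\end{equation}

Fix an interval $[\Blow,\Bhigh]$. We call a closed set $X$ {\em feasible} if $v_a(M_X(a))$ lies in this interval for every $a\in A$. Define a formula $\Phi$ in variables $x_\rho$, $\rho\in\R$. It contains the implication $x_\sigma\to x_\rho$ whenever $\rho\lhd\sigma$. For each $a\in A$ and each state $T$ of $a$, it also contains
\begin{align}
&\bigvee_{\rho\in\nx(T)}x_\rho
&&\text{if $a\in L$ and $\hat v_a(T)<\Blow$, or $a\in S$ and $\hat v_a(T)>\Bhigh$;}\label{eq:positive}\\
&\bigvee_{\rho\in\tp(T)}\neg x_\rho
&&\text{if $a\in L$ and $\hat v_a(T)>\Bhigh$, or $a\in S$ and $\hat v_a(T)<\Blow$.}\label{eq:negative}
\end{align}
An empty clause is false. We identify a set of rotations with its characteristic vector.

\begin{lemma}
\label{lem:formula}
The satisfying assignments of $\Phi$ are exactly the feasible closed sets. More precisely, a closed set meets one of the two bounds for an agent if and only if it satisfies all clauses generated by that agent and that bound.
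\end{lemma}

\begin{proof}
The implications express closedness. Suppose that a closed set $X$ violates a bound for $a$. Then the state $T=X\cap\R(a)$ generates a clause for this bound. The set $X$ violates that clause, since it contains $\tp(T)$ and avoids $\nx(T)$.

Conversely, if a closed set $X$ violates the clause \eqref{eq:positive} of a state $T$, then $X\cap\R(a)\subseteq T$. If it violates the clause \eqref{eq:negative}, then $X\cap\R(a)\supseteq T$. In either case, Lemma~\ref{lem:monotone} and \eqref{eq:state} show that $X$ violates the same bound as $T$.
\end{proof}

\subsection{Algorithm Description}

Let $\mathcal V$ be the set of values $\hat v_a(T)$ over all $a\in A$ and all states $T$ of $a$. By \eqref{eq:state}, it contains the smallest and largest utilities in an optimal matching. Both algorithms examine every interval with endpoints in $\mathcal V$.

\begin{theorem}
\label{thm:exact}
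If all choice functions are size-monotone and every agent in $A$ has variability at most two, then $\Delta_{\rm diff}$ and $\Delta_{\rm rat}$ can be minimized in polynomial time.
\end{theorem}

\begin{proof}
For each interval, $\Phi$ is a 2-SAT formula of polynomial size. By Lemma~\ref{lem:formula}, solving it yields a feasible closed set whenever one exists. There are polynomially many intervals. Among those that have a feasible closed set $X$, take one minimizing $\Bhigh-\Blow$, or $\Bhigh/\Blow$, and return $M_X$.
\end{proof}

We turn to approximation. Fix $k\geq 3$. Assume that every student in $A$ has variability at most one, and that every laboratory in $A$ has variability at most $k$ and a subadditive value function. For an interval with $\Blow>0$, define a polytope $P\subseteq[0,1]^{\R}$ by two groups of inequalities.

First, the literals of each clause of $\Phi$ must sum to at least one, where $\neg x_\rho$ is read as $1-x_\rho$. In particular, $x_\sigma\leq x_\rho$ whenever $\rho\lhd\sigma$, and an empty clause makes $P$ empty.

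Second, for each $\ell\in A\cap L$ and each $k$-element set $K\subseteq\R(\ell)$, we require
\begin{equation}
\label{eq:clique}
\sum_{\rho\in K}x_\rho\leq 1
\qquad\text{if $\hat v_\ell(\{\rho,\sigma\})>\Bhigh$ for all distinct $\rho,\sigma\in K$.}
\end{equation}
By Lemma~\ref{lem:monotone}, a feasible closed set contains at most one member of such a set $K$. Hence every feasible closed set belongs to $P$. The system has polynomial size for fixed $k$.

\begin{lemma}
\label{lem:avoid}
In polynomial time, one can either find $x\in P$ with $x_\rho\neq 1/k$ for all $\rho$, or correctly conclude that no feasible closed set exists.
\end{lemma}

\begin{proof}
Minimize and maximize each coordinate over $P$. If $P$ is empty, or some coordinate equals $1/k$ throughout $P$, then $P$ has no $0$--$1$ point and we stop. Otherwise we obtain, for each $\rho$, a point $y^\rho\in P$ with $y^\rho_\rho\neq 1/k$.

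Let $r=|\R|$, and start from any $x\in P$. While some coordinate $x_\rho$ equals $1/k$, replace $x$ by $(1-\lambda)x+\lambda y^\rho$ for a suitable $\lambda\in\{1/r,2/r,\dots,1\}$. Every such $\lambda$ moves $x_\rho$ away from $1/k$. Each coordinate that already differs from $1/k$ becomes equal to it for at most one $\lambda$, and there are at most $r-1$ such coordinates. Thus some $\lambda$ creates no new coordinate equal to $1/k$, and we use it. The process ends within $r$ steps, and all numbers have polynomial length.
\end{proof}

\begin{lemma}
\label{lem:rounding}
Let $x\in P$ have no coordinate equal to $1/k$. Then $X=\{\rho\in\R\mid x_\rho>1/k\}$ is closed, and
\[
\Blow\leq v_a(M_X(a))\leq(k-1)\Bhigh\qquad\text{for every $a\in A$.}
\]
\end{lemma}

\begin{proof}
Closedness follows from the inequalities $x_\sigma\leq x_\rho$. A clause \eqref{eq:positive} has at most $k$ variables, and their sum is at least one. One of them is at least $1/k$, and hence greater than $1/k$. So $X$ satisfies every clause \eqref{eq:positive}. There is no empty clause, because $P\neq\emptyset$. A clause \eqref{eq:negative} with a single literal forces its variable to be zero, so $X$ satisfies it too.

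All clauses generated by students have at most one literal. Lemma~\ref{lem:formula} therefore shows that the students in $A$ have utilities in $[\Blow,\Bhigh]$, and that the laboratories in $A$ have utilities at least $\Blow$.

It remains to bound the utility of $\ell\in A\cap L$ from above. By \eqref{eq:state}, it equals $\hat v_\ell(K)$, where $K=\tp(X\cap\R(\ell))$ has at most $k$ elements. If $K=\emptyset$, then $\hat v_\ell(K)\leq\Bhigh$, since otherwise the empty state would generate an empty clause. Moreover, each $\tau\in K$ satisfies $\hat v_\ell(\{\tau\})\leq\Bhigh$, since otherwise the state $\cl(\{\tau\})\cap\R(\ell)$ would generate the clause $\neg x_\tau$. Subadditivity now settles the case $1\leq|K|\leq k-1$.

Finally, let $|K|=k$. Then $\sum_{\rho\in K}x_\rho>1$, so the condition in \eqref{eq:clique} fails for $K$. Thus $\hat v_\ell(\{\rho,\sigma\})\leq\Bhigh$ for some distinct $\rho,\sigma\in K$, and
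\[
\hat v_\ell(K)\leq\hat v_\ell(\{\rho,\sigma\})+\sum_{\tau\in K\setminus\{\rho,\sigma\}}\hat v_\ell(\{\tau\})\leq(k-1)\Bhigh.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:approx}
Fix $k\geq 3$. Suppose that all choice functions are size-monotone, that the students in $A$ have variability at most one, and that the laboratories in $A$ have variability at most $k$ and subadditive value functions. Then the minimum of $\Delta_{\rm rat}$ can be approximated within $k-1$ in polynomial time.
\end{theorem}

\begin{proof}
For each interval with endpoints in $\mathcal V$, apply Lemma~\ref{lem:avoid}, and round any point it returns as in Lemma~\ref{lem:rounding}. Output the resulting matching with the smallest ratio. The interval spanned by the utilities of an optimal matching has a feasible closed set. It therefore produces a stable matching of ratio at most $(k-1)\Bhigh/\Blow$, which is $k-1$ times the optimum.
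\end{proof}

\section{NP-hardness and Inapproximability}
\label{sec:hardness}

Besides Theorem~\ref{thm:promise}, we use the satisfiability problem for formulas whose clauses have the form $x\vee y\vee z$ or $\neg x\vee\neg y$. We call these {\em $(3,2)$-formulas}. The problem is NP-hard: in a 3-SAT instance, replace each literal $\neg x$ by a new variable $x'$, and add the clause $\neg x\vee\neg x'$. In all reductions, we assume that the instance is nonempty and that every variable occurs in it.

\subsection{Size-Monotone Choice Functions}

We first show that distinct displaceable elements can be displaced independently.

\begin{lemma}
\label{lem:cube}
Let $C$ be size-monotone with $\var(C)\geq t\geq 1$. There are a set $B$, distinct $e_1,\dots,e_t\in B$, and distinct $f_1,\dots,f_t\notin B$ such that, for every $J\subseteq\{1,\dots,t\}$,
\[
C(B\cup\{f_i\mid i\in J\})=B_J,\qquad\text{where } B_J=(B\setminus\{e_i\mid i\in J\})\cup\{f_i\mid i\in J\}.
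\]
\end{lemma}

\begin{proof}
Take $B=C(B)$ with distinct displaceable elements $e_1,\dots,e_t$, and choose $f_i$ with $e_i\notin C(B+f_i)$. Clearly $f_i\notin B$. Substitutability gives $C(B\cup\{f_i\mid i\in J\})\subseteq B_J$. The left side has at least $|B|$ elements by size monotonicity, and the right side has at most $|B|$. So the two sets are equal and have size $|B|$, which also shows that the $f_i$ are distinct.
\end{proof}

A {\em clause agent} with $t$ positions is an agent whose choice function is the restriction of such a $C$ to $B\cup F$, where $F=\{f_1,\dots,f_t\}$. For a positive integer $N$, give it the total utility with weight $1$ on $B$ and weight $N+1$ on $F$. Then
\begin{equation}
\label{eq:clause-value}
v(B_J)=|B|+N|J|.
\end{equation}
This function satisfies ($\star$). Indeed, $F\subseteq C(B\cup F)$, so each $f_i$ is chosen whenever it is available. Hence $C(X\cup Y)=X$ implies $Y\cap F\subseteq X$, which gives $v(X)\geq v(Y)$ when $|X|=|Y|$.

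Suppose that we are given a list of tuples of Boolean variables, each tuple assigned to a side of the market. We build a market as follows.
\begin{itemize}
\item For each tuple, create a clause agent on its side, with one position for each entry. Each element of $B\setminus\{e_1,\dots,e_t\}$ is a {\em pendant} edge, leading to a new unit-capacity agent with no other edge.
\item For each variable, order its occurrences cyclically. Suppose that position $i$ of agent $a$ is followed by position $j$ of agent $a'$, possibly with $a=a'$. Add a directed walk from $a$ to $a'$ through new agents. It has length four if $a$ and $a'$ are on the same side, and length three otherwise. Its first edge is the element $f_i$ of $a$, and its last edge is the element $e_j$ of $a'$.
\item Each internal agent of such a walk has unit capacity and prefers its outgoing edge to its incoming edge.
\end{itemize}
The underlying graph is simple and bipartite, and the walks of each variable form a closed directed trail. For a truth assignment $z$, let $M^z$ consist of all pendant edges, the edges directed from $L$ to $S$ on the trails of true variables, and the edges directed from $S$ to $L$ on the trails of false variables. Each unit-capacity agent has exactly one edge in $M^z$. A clause laboratory holds $B_J$ for its set $J$ of true positions, and a clause student holds $B_J$ for its set $J$ of false positions.

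\begin{lemma}
\label{lem:market}
The stable matchings of this market are exactly the sets $M^z$.
\end{lemma}

\begin{proof}
Every agent $a$ satisfies $C_a(M^z(a))=M^z(a)$. An edge outside $M^z$ lies on a trail, and its head holds the next edge of that trail. If the head is an internal agent, it prefers that next edge. If the head is a clause agent holding $B_J$, then the edge is $e_i$ for some $i\in J$. In that case $C(B_J+e_i)=B_J$ by Lemma~\ref{lem:cube} and the irrelevance of rejected elements. Thus no edge blocks $M^z$.

Conversely, let $M$ be stable. By (P3), each unit-capacity agent has one edge in $M$, and each clause agent has $|B|$ edges. In particular, $M$ contains all pendant edges. Suppose that a clause agent $a$ holds neither $e_i$ nor $f_i$. Since $e_i\in C(B\cup(F-f_i))$, substitutability gives $e_i\in C(M(a)+e_i)$. The other endpoint of $e_i$ ranks it first, so $e_i$ blocks $M$, a contradiction. Hence $a$ holds at least one edge in each position, and by counting it holds exactly one. Thus $M$ alternates along every trail, and $M=M^z$ for some $z$.
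\end{proof}

\begin{theorem}
\label{thm:tight}
Fix $k\geq 3$, a size-monotone function $C$ with $\var(C)\geq k$, and a constant $1\leq\alpha<k-1$. It is NP-hard to distinguish minimum ratio $1$ from minimum ratio greater than $\alpha$. This holds for total utilities with positive integer weights, when every student has unit capacity and every laboratory has unit capacity or uses a restriction of $C$.
\end{theorem}

\begin{proof}
Apply the construction to an instance from Theorem~\ref{thm:promise}, making every clause agent a laboratory. Let $b=|B|$, give each unit-capacity agent weight $N+b$ on all its edges, and let $A=S\cup L$. In the \textsc{Yes} case, \eqref{eq:clause-value} shows that some $M^z$ gives every agent utility $N+b$. In the \textsc{No} case, every $M^z$ gives some laboratory utility $b$ or at least $(k-1)N+b$. By Lemma~\ref{lem:market}, the minimum ratio is then at least
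\[
\min\left\{\frac{N+b}{b},\ \frac{(k-1)N+b}{N+b}\right\},
\]
which exceeds $\alpha$ for a sufficiently large constant $N$.
\end{proof}

The same proof works with $A=L$. It also shows that subadditivity cannot be dropped from Theorem~\ref{thm:approx}. If clause agents use the consistent function $v(X)=N^{|X\cap F|}$ and all other agents have utility $N$, then the minimum ratio is $1$ in the \textsc{Yes} case and at least $N$ in the \textsc{No} case.

\begin{theorem}
\label{thm:two-sides}
Fix size-monotone functions $C$ and $C'$ with $\var(C)\geq 3$ and $\var(C')\geq 2$. Approximating the ratio version within any constant is NP-hard. This holds for total utilities with positive integer weights, when laboratories use unit-capacity functions or restrictions of $C$, and students use unit-capacity functions or restrictions of $C'$.
\end{theorem}

\begin{proof}
Given a $(3,2)$-formula, apply the construction with a clause laboratory for each positive clause and a clause student for each negative clause. Let $b$ be the larger of the two values of $|B|$, and let $N\geq b$. Give each unit-capacity agent weight $N$ on all its edges, and let $A=S\cup L$.

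For either kind of clause agent, $|J|$ in \eqref{eq:clause-value} is the number of satisfied literals. If $z$ satisfies the formula, then all utilities in $M^z$ lie in $[N,3N+b]$, so the ratio is at most $4$. Otherwise some utility is at most $b$, so the ratio is at least $N/b$. By Lemma~\ref{lem:market}, an $\alpha$-approximation decides satisfiability once $N>4\alpha b$.
\end{proof}

\subsection{Choice Functions That Are Not Size-Monotone}

\begin{theorem}
\label{thm:nonmonotone}
Fix a path-independent function $C$ that is not size-monotone, and an integer $N\geq 2$. It is NP-hard to distinguish minimum ratio $1$ from minimum ratio at least $N$. This holds for total utilities with positive integer weights and $A\subseteq L$, when every student has unit capacity and every laboratory has unit capacity or uses a restriction of $C$.
\end{theorem}

\begin{proof}
There are $X$ and $f$ with $|C(X+f)|<|C(X)|$. For $B=C(X)$, path independence gives $C(B)=B$ and $|C(B+f)|<|B|$. We have $f\in C(B+f)$ by the irrelevance of rejected elements. Hence there are two distinct elements $e,e'\in B\setminus C(B+f)$.

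Take a $(3,2)$-formula. Order the occurrences of each variable cyclically, and let $o^+$ be the successor of an occurrence $o$. For each $o$, create a laboratory $g_o$ using the restriction of $C$ to $B+f$. All other agents have unit capacity. For each clause $c$, create a laboratory $h_c$. For each occurrence $o$ in $c$, create a laboratory $r_o$ and students $t_o,t'_o,u_o$, with lists
\[
t_o:\ g_o\succ r_o,\qquad
t'_o:\ r_o\succ g_{o^+},\qquad
u_o:\ g_o\succ h_c,\qquad
r_o:\ t_o\succ t'_o.
\]
The edges $t_og_o$ and $u_og_o$ are the elements $e$ and $e'$ of $g_o$, and $t'_og_{o^+}$ is the element $f$ of $g_{o^+}$. The remaining elements of $B$ lead to {\em private} students, meaning students with no other edge. We complete the market as follows.
\begin{itemize}
\item If $c$ is positive, then $h_c$ ranks its three students $u_o$ first, each with weight $N$. It ranks a private student last, with weight $1$. We put $h_c$ in $A$.
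\item If $c$ is negative, with occurrences $o$ and $o'$, then $h_c$ has the list $u_o\succ u_{o'}$. Append a new laboratory $h'_c$ to the list of $u_{o'}$. It ranks $u_{o'}$ first, with weight $N^2$, and a private student last, with weight $N$. We put $h'_c$ in $A$.
\item One more laboratory has only a private student, with weight $N$. We put it in $A$.
\end{itemize}

Let $M$ give each student at most one edge. Say that a student {\em applies} along an edge if she holds no strictly better edge in $M$. By substitutability and the irrelevance of rejected elements, $M$ is stable if and only if every laboratory holds exactly its choice from the applications it receives.

Let $M$ be stable. Each $g_o$ receives all of $B$, since these edges are first choices. Call $o$ {\em active} if $g_o$ also receives $f$. If $o$ is active, then $g_o$ rejects $t_o$ and $u_o$. Thus $r_o$ takes $t_o$ and rejects $t'_o$, so $o^+$ is active. If $o$ is inactive, then $g_o$ keeps $t_o$ and $u_o$. Thus $r_o$ keeps $t'_o$, so $o^+$ is inactive. Hence $M$ defines a truth assignment, in which a variable is true when its occurrences are active. The student $u_o$ applies to $h_c$ exactly when her variable is true.

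Conversely, every assignment arises in this way. Assign the laboratories $g_o$ and $r_o$ as just described, then give each $h_c$ its best applicant, if any, and then do the same for the remaining laboratories. Every laboratory holds its choice from its applications, so the result is stable.

For a positive clause $c$, the utility of $h_c$ is $N$ if $c$ is satisfied and $1$ otherwise. For a negative clause $c$, the student $u_{o'}$ reaches $h'_c$ exactly when both variables are true. So the utility of $h'_c$ is $N$ if $c$ is satisfied and $N^2$ otherwise. The last laboratory always has utility $N$. The ratio is therefore $1$ for a satisfying assignment and at least $N$ for any other.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All results above remain valid when the two sides are exchanged. Part~(i) follows from Theorem~\ref{thm:exact}, and part~(ii) from Theorems~\ref{thm:approx} and~\ref{thm:tight}.

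Consider part~(iii). If some function is not size-monotone, apply Theorem~\ref{thm:nonmonotone}. Otherwise, either $k=\infty$, or $p\geq 2$ and $k\geq 3$. In the first case, apply Theorem~\ref{thm:tight} with an arbitrarily large parameter. In the second, apply Theorem~\ref{thm:two-sides}.

Finally, outside case~(i), one of the families contains a function that is not size-monotone or has variability at least three. By Theorem~\ref{thm:nonmonotone} or~\ref{thm:tight}, it is NP-hard to decide whether the minimum ratio is $1$. This is the same as deciding whether the minimum difference is zero.
\end{proof}

\section{Relation to Matroid Constraints}
\label{sec:matroids}

A matroid and a linear order on its ground set define a {\em greedy} choice function. It scans the available elements from best to worst and keeps each one that preserves independence. Such functions are path-independent and size-monotone \cite{Fle03}. If $B$ is independent and $B+f$ is not, then $C(B+f)$ omits exactly the worst element of the unique circuit in $B+f$.

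A {\em cyclic flat} is a flat that is a possibly empty union of circuits. The {\em height} of the lattice of cyclic flats is the largest $h$ for which there is a chain $Z_0\subsetneq\dots\subsetneq Z_h$ of cyclic flats.

\begin{lemma}
\label{lem:matroid}
The maximum variability of the greedy choice functions of a matroid, over all linear orders, equals the height of its lattice of cyclic flats.
\end{lemma}

\begin{proof}
Let $e_1\succ\dots\succ e_t$ be displaceable in an independent set $B$. Each $e_i$ is the worst element of a circuit $Q_i\subseteq B+f_i$. For $0\leq j\leq t$, the span $Z_j$ of $Q_1\cup\dots\cup Q_j$ is a cyclic flat, and it is spanned by $B\cap(Q_1\cup\dots\cup Q_j)$. For $j<t$, all elements of the latter set are better than $e_{j+1}$. Since $B$ is independent, we get $e_{j+1}\in Z_{j+1}\setminus Z_j$. So the height is at least $t$.

Conversely, let $Z_0\subsetneq\dots\subsetneq Z_h$ be cyclic flats. Choose a basis $B$ of $Z_h$ that contains a basis of each $Z_i$. For $i\geq 1$, the set $D_i=B\cap(Z_i\setminus Z_{i-1})$ is nonempty because $Z_{i-1}$ is a flat. Take $e\in D_i$. Since $Z_i$ is cyclic, it is spanned by $Z_i-e$. So some $f_i\in Z_i\setminus B$ lies outside the span of $(B\cap Z_i)-e$. The circuit in $B+f_i$ then lies in $Z_i$ and contains $e$. Rank the elements outside $B$ first, followed by $D_1,\dots,D_h$. Each $f_i$ displaces an element of $D_i$, so the variability is at least $h$.
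\end{proof}

Deleting loops and coloops does not change the height. A matroid without loops and coloops has height at most two exactly when its nonempty proper cyclic flats are pairwise incomparable. By B\'erczi--Kir\'aly--Schwarcz--Yamaguchi--Yokoi \cite[Theorem~11]{BKSYY}, this holds exactly when it is an {\em elementary split matroid}. That class includes all paving matroids and all direct sums of two uniform matroids. Theorem~\ref{thm:main} now gives the following.

\begin{corollary}
Let $\mathcal M$ be a class of matroids closed under isomorphism and restriction. Suppose that each agent has unit capacity or chooses greedily from a member of $\mathcal M$ under an arbitrary order. If every member of $\mathcal M$ is an elementary split matroid after its loops and coloops are deleted, then both versions of the problem are solvable in polynomial time. Otherwise, both are NP-hard.
\end{corollary}

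\section{Conclusion}

For hereditary families of path-independent choice functions, size monotonicity and the variabilities of the two sides determine whether the utility gap can be minimized efficiently, assuming $\mathrm{P}\neq\mathrm{NP}$. They also determine the best constant factor for the ratio version with subadditive utilities. Our approximation algorithm lists all states of each agent, so the exponent of its running time grows with $k$. We do not know whether the factor $k-1$ can be attained in time polynomial in both $k$ and the size of the market.

\appendix
\section{Omitted Proof}
\label{app:omitted}

The argument below combines the fixed-point approach of Fleiner \cite{Fle03} with Birkhoff's representation of a family of sets closed under union and intersection.

\begin{proof}[Proof of Theorem~\ref{thm:poset}]
For $U\subseteq E$, let $C_L(U)=\bigcup_{\ell\in L}C_\ell(U\cap E_\ell)$ and $R_L(U)=U\setminus C_L(U)$. Define $C_S$ and $R_S$ likewise. Regard a pair $(U,W)$ of edge sets as a subset of two disjoint copies of $E$, and put
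\[
\Psi(U,W)=\bigl(E\setminus R_S(E\setminus W),\ R_L(U)\bigr).
\]
Substitutability makes $\Psi$ monotone, so it has a fixed point. Size monotonicity gives
\begin{equation}
\label{eq:nonexpansive}
|\Psi(Z')|-|\Psi(Z)|\leq|Z'|-|Z|\qquad\text{for $Z\subseteq Z'$.}
\end{equation}

If $(U,W)$ is fixed, then $W\subseteq U$, and $M=U\setminus W$ satisfies
\begin{equation}
\label{eq:fixed}
M=C_L(U)=C_S(E\setminus W).
\end{equation}
Every edge lies in $U$ or in $E\setminus W$, so $M$ is stable by the irrelevance of rejected elements. Conversely, for stable $M$, put $W=\{e\notin M\mid e\notin C_L(M+e)\}$ and $U=M\cup W$. Stability and the two axioms give \eqref{eq:fixed}, and hence $(U,W)$ is fixed.

If $Z$ and $Z'$ are fixed, then monotonicity gives $\Psi(Z\cup Z')\supseteq Z\cup Z'$ and $\Psi(Z\cap Z')\subseteq Z\cap Z'$. Comparing each set with $Z$ in \eqref{eq:nonexpansive} shows that both inclusions are equalities. Thus the fixed points are closed under union and intersection.

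To find the least fixed point containing a given set, start from that set and repeat $Z\leftarrow Z\cup\Psi(Z)$ until $\Psi(Z)\subseteq Z$. This takes at most $2|E|$ steps. Every fixed point $Z^*$ containing the starting set also contains $Z$. If such a $Z^*$ exists, then \eqref{eq:nonexpansive} gives $|\Psi(Z)|\geq|Z|$, so $Z$ is fixed.

We can therefore compute the least fixed point $Z_\emptyset$. For each element $g\notin Z_\emptyset$, we can also compute the least fixed point $Z_g$ containing $g$, or find that there is none. Let $\R$ consist of the distinct sets $Z_g$, ordered by inclusion, and call $\{g\mid Z_g=\rho\}$ the block of $\rho$. The fixed points are exactly the unions of $Z_\emptyset$ with the blocks of a closed subset $X$ of $\R$. Let $M_X$ be the corresponding matching.

Since $\chi(M)=\chi(U)-\chi(W)$, each block adds a fixed vector to $\chi(M)$. For $\rho$, this vector is $\chi(M_{\cl(\{\rho\})})-\chi(M_{\cl(\{\rho\})-\rho})$. It thus has the form $\chi(\rho^+)-\chi(\rho^-)$ for disjoint, possibly empty, sets $\rho^+$ and $\rho^-$. This proves (P1). Property (P2) follows from \eqref{eq:fixed} and path independence.

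Finally, by \eqref{eq:fixed} and size monotonicity, each laboratory has at least as many edges in $M_X$ as in $M_\emptyset$, and each student has at most as many. Summing over each side forces equality for every agent, which proves (P3).
\end{proof}

\end{document}
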